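# The Survivable r-Allocation p-Hub Median Problem and an Approximation Ratio That Is Σ₂ᵖ-Hard to Improve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *survivable r-allocation p-hub median problem* (SrApHMP) on general metrics. Each non-hub node is linked to $r$ of $p$ hubs, up to $f<r$ links may then fail at every such node, and the worst-case cost is minimised. Let $\chi,\delta\ge\alpha>0$ be the collection, distribution and transfer coefficients, and put $\rho=1+2\alpha/(\chi+\delta)$. For every constant $p$, a simple polynomial algorithm has approximation ratio $\rho$. Our main theorem is that for every $\varepsilon>0$ there are constants $p,r,f$ for which the ratio $\rho-\varepsilon$ is $\Sigma_2^p$-hard, even without fixed costs. For these constants, polynomially many calls to an exact integer programming solver cannot guarantee $\rho-\varepsilon$ unless the polynomial hierarchy collapses. The proof rests on a new two-prover PCP theorem with arbitrarily small error for the second level of the hierarchy. We also show that the 2-allocation case, with six hubs and one failure per node, is $\Sigma_2^p$-complete and $\Sigma_2^p$-hard to approximate within some constant factor. For this failure model, the results confirm a conjecture of Mokhtar, Krishnamoorthy and Ernst on the difficulty of robust hub network design.

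**keywords:** Hub Location, p-Hub Median, Survivability, Robust Optimisation, Polynomial Hierarchy, Hardness of Approximation

## 1 Introduction

In a hub network, flow is collected at a hub, transferred at a discount to a second hub, and distributed from there. The p-hub median problem asks for the $p$ hubs and the access links which make this routing cheapest (O'Kelly [19], Campbell [3]). Yaman [24] introduced the version in which a node may use at most $r$ hubs. Single allocation is NP-hard even for three given hubs (Sohn and Park [22]). On the positive side, Iwasa et al. [14] gave a 2-approximation for metric single allocation with given hubs, and Benedito and Pedrosa [2] gave constant factors when the hubs must also be located. These results concern networks in which nothing fails.

Reliable hub networks were studied by Kim and O'Kelly [15] and An et al. [1], among others. Mokhtar et al. [18] turned to the failure of *access links*. Their 2-allocation problem (U2ApHMP) links every node to two hubs, so that one broken link disconnects nobody. They proved that it is NP-hard and solved large instances by Benders decomposition. Its objective does not include the cost of routing after a failure. They conjectured that a model of fully robust survivable design would be significantly harder than theirs.

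NP-hardness cannot express this conjecture, because U2ApHMP is NP-hard already. Its exact solution methods rely on a mixed integer formulation of polynomial size, and a $\Sigma_2^p$-hard problem has no efficiently constructible formulation of that kind unless the polynomial hierarchy collapses (Woeginger [23]). Many robust problems are $\Sigma_2^p$-hard to solve exactly (Grüne and Wulf [10]). However, exact hardness leaves open whether a solver can come within a few per cent of the optimum. We therefore ask what guarantee can be obtained for a survivable hub network when an exact solver is available free of charge.

In this paper, we answer this question for a model in which each non-hub node has $r$ access links and may lose any $f$ of them. Failures may occur at all nodes simultaneously, and flow is rerouted optimally afterwards. We call the minimisation of the worst-case cost the *survivable r-allocation p-hub median problem* (SrApHMP). For metric distances and constant $p$, the ratio

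$$\rho=1+\frac{2\alpha}{\chi+\delta}$$

is obtained without a solver, by letting every node choose its links independently. We prove that the ratio $\rho-\varepsilon$ is $\Sigma_2^p$-hard for suitable constants $p,r,f$ depending on $\varepsilon$. So, as a guarantee for all constant parameters, $\rho$ is optimal both with and without an NP oracle, unless the hierarchy collapses. The dependence on $\varepsilon$ is needed: for each fixed $r$, we show that an NP oracle gives a ratio slightly below $\rho$. For $r=2$, $f=1$ and $p=6$, we prove $\Sigma_2^p$-hardness of approximation within a smaller constant.

Some constant gap is known to be hard at the second level for quantified satisfiability (Ko and Lin [16], Haviv et al. [12]), the covering radius of lattices (Haviv and Regev [11]) and linear discrepancy (Manurangsi [17]). A tight ratio needs a gap of $\varepsilon$ against $1-\varepsilon$. For NP, such a gap comes from parallel repetition (Raz [21]). With two quantifiers there are two further obstacles. The designer, who moves first, can answer the repeated questions inconsistently. The designer can also decline to build the links which the adversary would need in order to state a refutation. We overcome both in a gap theorem for what we call *menu games*, which does not refer to hubs.

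Several ingredients have earlier sources. Hiding a few tests among many independent questions is due to Feige and Kilian [8]. Decoding from the answers on shared coordinates comes from direct product testing (Dinur and Goldenberg [6], Impagliazzo et al. [13]). Our random mask plays the role of the colour permutation in the zero-knowledge proof of Goldreich et al. [9]. Metrics built from the labels of a PCP appear in Chuzhoy and Naor [4], and label cover of large girth in Dinitz et al. [5]. The algorithm uses triangle inequality estimates of the kind used by Iwasa et al. [14].

In Section 2, we formulate SrApHMP and treat the 2-allocation case. In Section 3, we prove the gap theorem for menu games. In Section 4, we give the algorithm and prove the main result, Theorem 4.2. Apart from textbook facts, the proofs rely only on the published results stated as Theorems 2.1 and 3.3.

## 2 Problem Statement

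We are given a set $N$ of $n$ nodes, a metric $d$ on $N$, and demands $W_{ij}\ge0$ for $(i,j)\in N\times N$. As in [18], the case $i=j$ is allowed. Opening a hub at $k$ costs $F_k\ge0$, and the access link $(i,k)$ costs $G_{ik}\ge0$. All data are rational. The coefficients $\chi,\delta\ge\alpha>0$ are fixed rationals throughout, and one unit of flow on the path $i-k-l-j$ costs

$$C_{ijkl}=\chi d_{ik}+\alpha d_{kl}+\delta d_{lj}.$$

The integer parameters satisfy $n\ge p\ge r>f\ge0$. We write $s=r-f$ for the number of surviving links at a node.

### 2.1 Mathematical Formulation

A *design* $\mathcal D$ consists of a set $H$ of $p$ hubs and a set $S_i\subseteq H$ of size $r$ for each $i\notin H$. A *scenario* $B$ for this design specifies surviving sets $B_i\subseteq S_i$ of size $s$. A hub $i$ serves itself and never fails, so $S_i=B_i=\{i\}$. Scenarios with fewer failures cost no more and can be ignored. Define

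$$C_{ij}(B)=\min_{k\in B_i,\ l\in B_j}C_{ijkl},\qquad C(B)=\sum_{i,j\in N}W_{ij}C_{ij}(B),\qquad Q(\mathcal D)=\max_B C(B).$$

The problem is

$$\text{SrApHMP:}\qquad \mathrm{OPT}=\min_{\mathcal D}\ \sum_{k\in H}F_k+\sum_{i\notin H}\sum_{k\in S_i}G_{ik}+Q(\mathcal D).\tag{1}$$

We say that the *designer* chooses $\mathcal D$ and the *adversary* chooses $B$. For $r=2$ and $f=0$, this is U2ApHMP with the convention that hubs buy no access links.

The decision version of (1) asks whether there is a design for which all scenarios meet a given bound, so it belongs to $\Sigma_2^p$. If the total number of simultaneous failures in the network were bounded by a constant, there would be polynomially many scenarios and the problem would belong to NP. Simultaneous failures at many nodes are thus essential to our results.

We call the problem *$\Sigma_2^p$-hard to approximate within $\lambda$* if a deterministic polynomial reduction from a $\Sigma_2^p$-complete language produces an instance and a number $Y$, with $\mathrm{OPT}\le Y$ for YES inputs and $\mathrm{OPT}>\lambda Y$ for NO inputs. In that case, a polynomial algorithm with an NP oracle cannot find $\lambda$-approximate designs unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. Indeed, one further oracle call decides whether the returned design costs more than $\lambda Y$.

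### 2.2 Complexity of the 2-Allocation Case

Our reductions start from the following result. Sums of bits are taken in $\mathbb F_2$.

**Theorem 2.1** (Ko and Lin [16]; see also Haviv et al. [12]). *There is a rational $\gamma_0>0$ such that, for a 3-CNF formula $\phi(x,y)$, it is $\Sigma_2^p$-hard to distinguish the following cases.*

- *YES: for some $x$, every $y$ violates at least a $\gamma_0$ fraction of the clauses.*
- *NO: for every $x$, some $y$ satisfies all clauses.*

We convert this to a cut problem by the usual not-all-equal gadgets. For a graph $(V,E)$, a set $V_0\subseteq V$ and $x\in\mathbb F_2^{V_0}$, let $\operatorname{cut}(x)$ be the largest number of edges cut by an extension of $x$ to $V$.

**Lemma 2.2.** *Let $\gamma_1=\gamma_0/12$. Given a simple graph $(V,E)$, an independent set $V_0$ and an integer $c\le|E|$, it is $\Sigma_2^p$-hard to distinguish the following cases.*

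- *YES: $\operatorname{cut}(x)\le c-\gamma_1|E|$ for some $x$.*
- *NO: $\operatorname{cut}(x)\ge c$ for every $x$.*

*Proof.* Let $\phi$ have $m$ clauses, each padded to three literals by repetition. Introduce a bit $\xi_v$ for each variable $v$, and a reference bit $\xi_o$. The truth value of $v$ is $\xi_v+\xi_o$. A literal is represented by $\xi_v$ or $\xi_v+1$, so it is true when it differs from $\xi_o$. Let $V_0$ consist of $o$ and the variables in $x$.

For a clause with literals $\lambda_1,\lambda_2,\lambda_3$, take a new bit $\xi_w$ and form the triples $(\lambda_1,\lambda_2,\xi_w)$ and $(\xi_w+1,\lambda_3,\xi_o)$. For each triple, write the three equations which say that two of its members differ. A constant triple violates three equations, and any other triple violates one. The bit $\xi_w$ can make both triples non-constant exactly when the clause is true. Hence the least number of violated equations is two for a true clause and four for a false clause.

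Each equation has the form $\xi_v+\xi_{v'}=b$, possibly with $v=v'$. Replace it by a path from $v$ to $v'$ with new interior vertices, of length 3 if $b=1$ and length 4 if $b=0$. All edges of the path can be cut if the equation holds. Otherwise the maximum is all but one. The resulting graph is simple, $V_0$ is independent, and $|E|\le24m$. With $c=|E|-2m$, the value $\operatorname{cut}(x)$ equals $c$ minus twice the least number of violated clauses. The result follows from Theorem 2.1. □

**Theorem 2.3.** *For $p=6$, $r=2$, $f=1$ and $F=G=0$, the decision version of* SrApHMP *is $\Sigma_2^p$-complete. The problem is $\Sigma_2^p$-hard to approximate within any factor below $1+\alpha\gamma_1/(4(\chi+\delta))$.*

*Proof.* Take an instance from Lemma 2.2. The nodes are $V$ and six special nodes $a_0,a_1,b_0,b_0',b_1,b_1'$. The following pairs are at distance 1:

- $a_0$ and $a_1$;
- $a_\sigma$ and each of $b_\sigma,b'_\sigma$, for $\sigma\in\{0,1\}$;
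- a node of $V\setminus V_0$ and each of $a_0,a_1$;
- a node of $V_0$ and each of $b_0,b'_0,b_1,b'_1$.

All other distinct pairs are at distance 2, so $d$ is a metric. Each edge of $E$, oriented arbitrarily, carries unit demand. Put $W_{vv}=\deg(v)$ for $v\in V$, and $W_{kk}=5|E|$ for each special node $k$. Other demands are zero. We claim that

$$\mathrm{OPT}=A+\alpha\min_x\operatorname{cut}(x),\qquad A=3(\chi+\delta)|E|+\alpha\sum_{v\in V_0}\deg(v).\tag{2}$$

Note that $A+\alpha|E|\le4(\chi+\delta)|E|$. A design in which a special node is not a hub costs at least $5(\chi+\delta)|E|$. So it suffices to consider designs whose hubs are the special nodes.

Suppose that every $v\in V$ retains a hub at distance 1, and let $\xi_v$ be the subscript of that hub. An edge has transfer distance 1 if $\xi$ cuts it and 0 otherwise, plus 1 if it meets $V_0$. The cost is therefore $A$ plus $\alpha$ times the number of edges cut by $\xi$. Linking $v\in V_0$ to $b_{x_v},b'_{x_v}$, and every other $v$ to $a_0,a_1$, proves the upper bound in (2).

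For the lower bound, consider any allocation. Call $v$ *irregular* if it has a link of length 2, and let it retain such a link. Each regular $v\in V_0$ retains either link, whose subscript defines $x_v$. Complete $x$ arbitrarily, and let $\xi$ be an optimal extension. Each regular $v\notin V_0$ retains $a_{\xi_v}$.

Compare the cost of this scenario with $A+\alpha\operatorname{cut}(x)$. Each edge at an irregular node $v$ saves at most $2\alpha$, whereas the demand $W_{vv}$ costs an additional $(\chi+\delta)\deg(v)\ge2\alpha\deg(v)$. This proves (2).

The two cases of Lemma 2.2 are separated by $\alpha\gamma_1|E|$, and $A+\alpha c\le4(\chi+\delta)|E|$. This gives the stated factor. □

## 3 Menu Games

The gap in Theorem 2.3 is small because only a small fraction of the flow distinguishes the two cases. To reach $\rho$, almost all flow must do so. In this section we obtain such a gap for an abstract game.

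A *menu game* $\mathcal G$ over a finite set $P$ of *options* has two disjoint finite sets of left and right *questions*. It also has an explicitly listed rational probability distribution on *tests* $(u,v,R)$, where $u$ is a left question, $v$ is a right question, and $R\subseteq P\times P$.

The designer assigns a subset of $P$, called a *menu*, to every question. Having seen all menus, the adversary selects one option from each. The *payoff* is the probability that the options selected at $u$ and $v$ form a pair in $R$. Let $\operatorname{val}_\beta(\mathcal G)$ be the largest payoff which the designer can guarantee when every menu must have at least $\beta|P|$ options.

For a finite nonempty set $Z$, let $\mathcal G\times Z$ be the game with tests $((u,z),(v,z'),R)$. Here $(u,v,R)$ is a test of $\mathcal G$, and $z,z'$ are independent and uniform in $Z$. Different copies of a question may receive different menus in this game.

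**Theorem 3.1.** *For every rational $\theta\in(0,1)$ there are a finite set $P$ and a number $\beta\in(0,1)$, with $\beta|P|$ an integer, such that it is $\Sigma_2^p$-hard to distinguish the following cases for menu games over $P$.*

- *YES: $\operatorname{val}_\beta(\mathcal G)\ge1-\theta$.*
- *NO: $\operatorname{val}_{\theta\beta}(\mathcal G\times Z)\le\theta$ for every finite nonempty $Z$.*

The proof occupies the rest of this section.

### 3.1 A Base Game

We first need a two-prover game whose tests depend on the two answers only through their sum.

**Lemma 3.2.** *Let $\gamma=\gamma_1/8$. From an instance of Lemma 2.2 one can construct in polynomial time a set $\Omega$, a distribution $\nu$ on $\Omega^2$ whose two marginals are the same distribution $\mu$, a predicate $\pi:\Omega^2\times\mathbb F_2^2\to\{0,1\}$, and a rational $\omega\le1$, with the following property. For $x:\Omega\to\mathbb F_2$, put*

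$$\omega(x)=\max_{y,y':\Omega\to\mathbb F_2}\ \Pr_{(a,b)\sim\nu}\big[\pi(a,b,x(a),y(a)+y'(b))=1\big].$$

*In the YES case, $\omega(x)\le\omega-\gamma$ for some $x$. In the NO case, $\omega(x)\ge\omega$ for every $x$.*

*Proof.* Add a vertex $\bot$. Write the equation $\xi_v+\xi_w=1$ for each edge $vw$, and $\deg(v)$ copies of $\xi_v+\xi_\bot=x(v)$ for each $v\in V_0$. There are $\Delta\le|E|$ equations of the second kind.

The largest number of equations which can hold together is $\Delta+\operatorname{cut}(x|_{V_0})$. To see this, flip all bits if necessary so that $\xi_\bot=0$. If $\xi_v\ne x(v)$ for some $v\in V_0$, then flipping $\xi_v$ gains $\deg(v)$ equations and loses at most $\deg(v)$.

Let $\Omega$ consist of the vertices and the equations, with copies treated as distinct. Choose an equation $e$ and one of its two vertices $v$ uniformly. With probability $1/2$ the pair $(a,b)$ is $(e,v)$, and $\pi$ always accepts. Otherwise the pair is $(v,e)$. Then $\pi$ requires $y(v)+y'(e)$ to equal the right side of $e$ if $v$ is the first vertex of $e$, and to equal 0 if it is the second. The marginals are equal, and the only value of $x$ which $\pi$ needs is $x(a)$.

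For given $y$, the best $y'(e)$ passes both tests $(v,e)$ if $y$ satisfies $e$, and exactly one otherwise. Hence

$$\omega(x)=\frac34+\frac{\Delta+\operatorname{cut}(x|_{V_0})}{4(\Delta+|E|)}.$$

Define $\omega$ by substituting $c$ for the cut value. □

We use the following consequence of the concentration bound for parallel repetition.

**Theorem 3.3** (Rao [20]). *For every $\gamma>0$ there is $\zeta>0$ with the following property. Let $\omega\le1$, and consider a two-prover one-round game with one-bit answers and value at most $\omega-\gamma$. When $m$ independent copies are played in parallel, any pair of strategies wins at least $(\omega-\gamma/2)m$ copies with probability at most $2e^{-\zeta m}$.*

### 3.2 Constructing the Menu Game

Let $L$ and $m$ be positive integers, to be chosen in terms of $\theta$ and $\gamma$ only. Put

$$t=L+m^2,\qquad M=m^3,\qquad \beta=2^{-t}.$$

Let $\mathcal I$ be the family of $L$-element subsets of $[t]=\{1,\dots,t\}$. A *table* is an element of $\Lambda=\mathbb F_2^{\mathcal I\times[t]}$. The option set is

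$$P=\mathbb F_2^t\times\Lambda^M.$$

An option $(x,q)$ thus consists of $t$ bits $x_j$ and a list of $M$ tables $q_1,\dots,q_M$.

The left and right question sets are copies of $\Omega^t$. To generate a test, choose disjoint sets $I,J\subseteq[t]$ of sizes $L$ and $m$ uniformly. Then draw the coordinates of $(u,v)$ independently, as follows:

- for $j\in I$, draw $u_j=v_j$ from $\mu$;
- for $j\in J$, draw $(u_j,v_j)$ from $\nu$;
- for all other $j$, draw $u_j$ and $v_j$ independently from $\mu$.

Given $I$ and $J$, each of $u$ and $v$ has distribution $\mu^t$.

For this test, a pair of tables $(\lambda,\lambda')$ *refutes* $x\in\mathbb F_2^t$ if

$$\pi\big(u_j,v_j,x_j,\lambda(I,j)+\lambda'(I,j)\big)=1\tag{3}$$

for at least $(\omega-\gamma/2)m$ indices $j\in J$. The relation $R$ consists of the pairs $((x,q),(x',q'))$ such that $x_I=x'_I$ and no pair $(q_h,q'_{h'})$, $h,h'\in[M]$, refutes $x$. Since $t$ is constant, this game $\mathcal G$ can be written down in polynomial time.

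**Lemma 3.4.** *In the YES case, $\operatorname{val}_\beta(\mathcal G)\ge1-2M^2e^{-\zeta m}$.*

*Proof.* Choose $x^*$ with $\omega(x^*)\le\omega-\gamma$. Give each question $u$, on either side, the menu $\{(x^*(u_1),\dots,x^*(u_t))\}\times\Lambda^M$. The condition $x_I=x'_I$ then always holds.

Fix a selection and indices $h,h'$. Condition on $I$, $J$ and all coordinates of $u,v$ outside $J$. The bits $q_h(I,j)$, $j\in J$, are now functions of $u_J$, and the bits $q'_{h'}(I,j)$ are functions of $v_J$. They are strategies for $m$ parallel copies of the base game defined by $x^*$. By Theorem 3.3, this pair of tables gives a refutation with probability at most $2e^{-\zeta m}$. Sum over $h,h'$. □

### 3.3 Decoding the Designer's Answers

In the NO case, the designer need not follow any single function on $\Omega$. We show that the adversary can nevertheless predict most of the relevant bits.

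Fix $Z$ and two arbitrary maps from $\Omega^t\times Z$ to $\mathbb F_2^t$. Write $x=x(u,z)$ and $x'=x'(v,z')$ for their values. A *context* is a triple $\tau=(I,w,\xi)$ with $I\in\mathcal I$, $w\in\Omega^I$ and $\xi\in\mathbb F_2^I$. For $j\notin I$ and $a\in\Omega$, let $g_{\tau,j}(a)$ be a most likely value of $x'_j$ when $v\sim\mu^t$ and $z'$ is uniform, conditional on

$$v_I=w,\qquad x'_I=\xi,\qquad v_j=a.$$

If this event has probability zero, put $g_{\tau,j}(a)=0$.

**Lemma 3.5.** *Generate a test of $\mathcal G\times Z$, choose $j\in J$ uniformly, and put $\tau=(I,u_I,x_I)$. Then*

$$\Pr\big[x_I=x'_I\text{ and }x_j\ne g_{\tau,j}(u_j)\big]\le\frac2{L+1}+2\sqrt{L/m}.$$

*Proof.* Denote the event by $\mathcal E$. Consider first a modified experiment in which $v_j=u_j$ is drawn from $\mu$, and $u_i,v_i$ are independent for $i\in J\setminus\{j\}$. Everything else is unchanged.

In this experiment, $u$ and $v$ agree on $I^+=I\cup\{j\}$ and are independent elsewhere. Given $(I^+,u,v,z,z')$, the index $j$ is uniform in $I^+$. At most one index can be the only position of $I^+$ at which $x$ and $x'$ differ. Hence

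$$\Pr[x_I=x'_I\text{ and }x_j\ne x'_j]\le\frac1{L+1}.$$

Given $(I,j,u,z)$ and the event $x'_I=x_I$, the pair $(v,z')$ has exactly the conditional distribution which defines $g_{\tau,j}(u_j)$. So $x'_j=g_{\tau,j}(u_j)$ with conditional probability at least $1/2$. It follows that $\Pr[\mathcal E]\le2/(L+1)$ in the modified experiment.

We now compare the two experiments. Fix $I$, and partition $[t]\setminus I$ into $m$ blocks $J_1,\dots,J_m$ of size $m$. For $v\sim\mu^t$, the vectors $v_{J_h}$ are independent given $v_I$. Their conditional mutual informations with $x'_I$ therefore satisfy

$$\sum_{h=1}^m\operatorname{MI}(x'_I;v_{J_h}\mid v_I)\le\operatorname{MI}(x'_I;v\mid v_I)\le L\ln2.$$

Averaging over partitions gives $\mathbb E_J\operatorname{MI}(x'_I;v_J\mid v_I)\le L/m$. By the inequalities of Pinsker and Jensen, the law of $x'_I$ given $v_{I\cup J}$ is, on average, within total variation distance $\sqrt{L/m}$ of its law given $v_I$.

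In either experiment, $v_{I\cup J}$ has the product distribution given $(I,J,j)$. The remaining coordinates of $v$, and $z'$, are independent of $(u,z,v_J)$. Thus the law of $x'_I$ given $(I,J,j,u,z,v_J)$ is its law given $v_{I\cup J}$. Replacing $x'_I$ by a fresh sample from its law given $v_I=u_I$ therefore changes $\Pr[\mathcal E]$ by at most $\sqrt{L/m}$.

After this replacement, $(I,j,u,z,x'_I)$ has the same distribution in both experiments. These variables determine $\mathcal E$, so the two original probabilities differ by at most $2\sqrt{L/m}$. □

### 3.4 Selecting from Arbitrary Menus

A question does not reveal which set $I$ is tested. This is why a table has one row for each possible $I$. It remains to fill in the rows and to find the resulting table in the menu.

**Lemma 3.6.** *In the NO case, for every finite nonempty $Z$,*

$$\operatorname{val}_{\theta\beta}(\mathcal G\times Z)\le\frac8\gamma\Big(\frac1{L+1}+\sqrt{L/m}\Big)+2^Le^{-\gamma^2m/8}+\frac{2\ln(2^t/\theta)}M.\tag{4}$$

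*Proof.* Fix menus of size at least $\theta\beta|P|$. By averaging, for each question there is $x\in\mathbb F_2^t$ such that at least a $\theta\beta$ fraction of the lists $q\in\Lambda^M$ have $(x,q)$ in the menu. Choose such an $x$, and call these lists *admissible*. This defines the maps $x(u,z)$ and $x'(v,z')$, and hence the functions $g_{\tau,j}$ of Section 3.3.

Since $\omega(g_{\tau,j})\ge\omega$, there are strategies $y_{\tau,j},y'_{\tau,j}$ which pass the base test for $g_{\tau,j}$ with probability at least $\omega$. Associate a table $\lambda$ with each left question $(u,z)$, and a table $\lambda'$ with each right question $(v,z')$, by

$$\lambda(I,j)=y_{(I,u_I,x_I),j}(u_j),\qquad \lambda'(I,j)=y'_{(I,v_I,x'_I),j}(v_j)\qquad(I\in\mathcal I,\ j\notin I).$$

Entries with $j\in I$ are zero. Each table depends only on its own question. In a test with $x_I=x'_I$, both sides use the same context $\tau$ in row $I$.

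We exclude two events. The first is that $x_I=x'_I$ and that $x_j\ne g_{\tau,j}(u_j)$ for more than $\gamma m/4$ indices $j\in J$. By Lemma 3.5 and Markov's inequality, its probability is at most the first term of (4).

The second event is that, for some $\xi\in\mathbb F_2^I$ and with $\tau=(I,u_I,\xi)$, fewer than $(\omega-\gamma/4)m$ indices $j\in J$ satisfy

$$\pi\big(u_j,v_j,g_{\tau,j}(u_j),y_{\tau,j}(u_j)+y'_{\tau,j}(v_j)\big)=1.$$

For fixed $I,J,u_I$ and $\xi$, these are $m$ independent trials, each with success probability at least $\omega$. Hoeffding's inequality and a union bound over $\xi$ give the second term of (4).

Outside these two events, either $x_I\ne x'_I$ or $(\lambda,\lambda')$ refutes $x$.

Call a table *available* at a question if it occurs in some admissible list. If a fraction $\varphi$ of the tables is unavailable, then $\theta\beta\le(1-\varphi)^M$. Thus $\varphi\le\ln(2^t/\theta)/M$.

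Choose one uniformly random table $\sigma$, common to all questions. At a question with table $\lambda$, the adversary selects an option $(x,q)$ with $q$ admissible and containing $\lambda+\sigma$, if there is one. Otherwise any admissible $q$ is used. Right questions are treated in the same way. Since $\lambda+\sigma$ is uniform, the probability that one of the two questions in a test has its shifted table unavailable is at most the third term of (4).

Adding $\sigma$ to both tables does not change (3). Hence the expected payoff is at most the right side of (4), and some $\sigma$ attains this bound. □

*Proof of Theorem 3.1.* Choose $L$ so that $8/(\gamma(L+1))\le\theta/2$. With $L$ fixed, $t=L+m^2$ and $M=m^3$, the remaining contributions to (4) tend to zero as $m\to\infty$. So does $2M^2e^{-\zeta m}$. For a sufficiently large constant $m$, Lemmas 3.4 and 3.6 give the result. □

## 4 The Approximation Threshold

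### 4.1 Allocating Nodes Independently

The transfer cost couples the choices at the two ends of a path. We bound it by a sum of two terms, each depending on one end only.

**Theorem 4.1.** *For every constant $p$,* SrApHMP *has a deterministic polynomial-time $\rho$-approximation, for all $r$, $f$ and all nonnegative fixed costs. The same holds for arbitrary $p$ if the hubs are prescribed and $r$ is constant.*

*Proof.* Put $\lambda=\delta/(\chi+\delta)$, and define

$$U^+_{ij}(k)=(\chi+\alpha(1-\lambda))d_{ik}+\alpha\lambda d_{kj},\qquad U^-_{ij}(l)=(\delta+\alpha\lambda)d_{lj}+\alpha(1-\lambda)d_{il}.$$

The triangle inequality gives

$$d_{kl}\le d_{kj}+d_{lj}\le d_{kl}+2d_{lj},\qquad d_{kl}\le d_{ik}+d_{il}\le d_{kl}+2d_{ik}.$$

Combining these with weights $\lambda$ and $1-\lambda$, we obtain

$$C_{ijkl}\le U^+_{ij}(k)+U^-_{ij}(l)\le C_{ijkl}+\frac{2\alpha}{\chi+\delta}(\chi d_{ik}+\delta d_{lj})\le\rho\,C_{ijkl}.\tag{5}$$

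Let

$$\psi_i(B_i)=\sum_{j\in N}W_{ij}\min_{k\in B_i}U^+_{ij}(k)+\sum_{j\in N}W_{ji}\min_{l\in B_i}U^-_{ji}(l),\qquad \Psi(B)=\sum_{i\in N}\psi_i(B_i).$$

By (5), $C(B)\le\Psi(B)\le\rho\,C(B)$ in every scenario. Let $\psi_i^*$ be the maximum of $\psi_i$ over the possible surviving sets in $S_i$, and put $\Psi^*=\sum_i\psi_i^*$. Failures at different nodes are chosen independently of one another, so $\Psi^*=\max_B\Psi(B)$ and

$$Q(\mathcal D)\le\Psi^*\le\rho\,Q(\mathcal D).\tag{6}$$

It is therefore enough to solve (1) with $\Psi^*$ in place of $Q(\mathcal D)$. For given $H$, each non-hub $i$ separately minimises $\sum_{k\in S_i}G_{ik}+\psi_i^*$, by inspecting at most $2^r\binom pr$ pairs $(S_i,B_i)$. For constant $p$, we do this for all $\binom np$ hub sets. □

Our main result shows that this ratio is tight.

**Theorem 4.2.** *Fix rationals $\chi,\delta\ge\alpha>0$. For every $\varepsilon>0$ there are constants $p>r>f\ge1$ such that* SrApHMP *with these parameters and $F=G=0$ is $\Sigma_2^p$-hard to approximate within $\rho-\varepsilon$. The same holds when the hubs are prescribed.*

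We first build a fixed metric on the intended hubs. The reduction in Section 4.3 then encodes a menu game in the demands.

### 4.2 Constructing the Hub Metric

We would like two hubs to be close when their options are related by $R$, and far apart otherwise. The triangle inequality prevents this for a general relation. We therefore take many copies of each option, and replace $R$ by sparse matchings between the copies.

Let $\eta\le1/4$ be the reciprocal of an integer, put $\theta=\eta^2/4$, and take $P$ and $\beta$ from Theorem 3.1. Let $K=P\times[\ell]$ be a set of *slots*, where the slot $(o,i)$ belongs to the option $o$. Define

$$r=\beta|K|,\qquad s=\theta\beta\ell,\qquad f=r-s,\qquad T=\eta s^2.\tag{7}$$

Choose $\ell$ so that $\eta^2s$ is a positive integer, $T\ge|K|$ and $T\ge1+1/\eta$. This is possible because $T$ is quadratic in $\ell$. All numbers in (7) are integers, and $s\le r/2$.

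For $R\subseteq P\times P$, define a *random $R$-matching* $e\subseteq K\times K$ as follows. Choose independent uniform injections $h,h':K\to[T]$. Include $(a,b)$ in $e$ when $h(a)=h'(b)$ and the options of $a,b$ form a pair in $R$. For $A,A'\subseteq K$, let $n_R(A,A')$ count the pairs in $A\times A'$ whose options form a pair in $R$.

**Lemma 4.3.** *A random $R$-matching meets $A\times A'$ with probability at most $n_R(A,A')/T$. If $n_R(A,A')\ge s^2/2$, it misses $A\times A'$ with probability at most $3\eta$.*

*Proof.* Let $X=|e\cap(A\times A')|$. Then $\mathbb EX=n_R(A,A')/T$, which gives the first assertion.

Two distinct pairs are both in $e$ with probability zero if they share their first or their second slot, and with probability at most $1/(T(T-1))$ otherwise. Hence $\operatorname{Var}X\le\mathbb EX+(\mathbb EX)^2/(T-1)$. Under the second hypothesis, Chebyshev's inequality gives

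$$\Pr[X=0]\le\frac1{\mathbb EX}+\frac1{T-1}\le2\eta+\eta.\qquad\square$$

Let $\mathcal M$ be the set of all partial matchings in $K\times K$. We place these matchings on the edges of a graph of large girth, obtained by the deletion method of Erdős [7].

**Lemma 4.4.** *There are a finite set $Z$ and disjoint nonempty sets $E_e\subseteq Z\times Z$, $e\in\mathcal M$, with the following properties.*

*(i) The bipartite graph on two copies of $Z$ with edge set $\bigcup_eE_e$ has no cycle of length at most $2/\eta$.*

*(ii) For all $e\in\mathcal M$ and $Y,Y'\subseteq Z$,*

$$\left|\frac{|E_e\cap(Y\times Y')|}{|E_e|}-\frac{|Y||Y'|}{|Z|^2}\right|\le\eta\,4^{-|K|}.$$

*Proof.* Put $\eta'=\eta4^{-|K|}$ and $D=8/\eta'^2$. For each $e$, draw $D|Z|$ independent uniform pairs from $Z\times Z$. By Hoeffding's inequality, the probability that some $e,Y,Y'$ have discrepancy above $\eta'/2$ is at most $2|\mathcal M|4^{|Z|}\exp(-4|Z|)$. This tends to zero as $|Z|$ grows.

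The expected number of cycles of length $2i$ is at most $(|\mathcal M|D)^{2i}$, where a repeated pair counts as a cycle of length 2. So, for large $|Z|$, there is an outcome with discrepancy at most $\eta'/2$ in which the number of cycles of length at most $2/\eta$ is bounded independently of $|Z|$. Delete the edges of these cycles. Each fraction in (ii) changes by $O(1/|Z|)$, which is eventually below $\eta'/2$. □

The vertices of this bipartite graph are called left and right *sites*. For each site $z$ and slot $a$, create a node $(z,a)$, called a *port*. Put $p=2|Z||K|$, the number of ports.

Make a left port $(z,a)$ adjacent to a right port $(z',b)$ when $(z,z')\in E_e$ and $(a,b)\in e$ for some $e$. The distance between two ports is the smaller of 2 and $\eta$ times their distance in this port graph. This is a metric, and it depends only on $\eta$.

**Lemma 4.5.** *If $(z,z')\in E_e$, then the distance between the left port $(z,a)$ and the right port $(z',b)$ is $\eta$ when $(a,b)\in e$, and 2 otherwise.*

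*Proof.* The first case is immediate. Suppose that the two ports are joined by a path with fewer than $2/\eta$ edges, and project it to a walk on the sites. Each edge between sites carries a matching. So the walk never traverses an edge and immediately returns along it, since the path would then repeat a port.

The edges of the walk, together with $zz'$, number at most $2/\eta$. By Lemma 4.4(i), they form a forest. A walk without immediate returns in a forest is the unique path between its ends, which here is the edge $zz'$. Therefore $(a,b)\in e$. □

### 4.3 The Reduction

*Proof of Theorem 4.2.* Let $\mathcal G$ be a menu game from Theorem 3.1. Besides the ports, create an *access node* $(u,z)$ for each question $u$ and each site $z$ on the same side. Join it by edges of length 1 to all ports at $z$, and extend the port metric by shortest paths. Passing through an access node takes length 2, so port distances are unchanged. Distinct nodes are at distance at least $\eta$.

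Generate a *sample* by drawing a test $(u,v,R)$, then a random $R$-matching $e$, and then a uniform pair $(z,z')\in E_e$. For access nodes $i$ and $j$, let $W_{ij}$ be the probability that $(u,z)=i$ and $(v,z')=j$. These demands sum to 1. For each port $k$, put $W_{kk}=2/\eta$. All other demands and all fixed costs are zero. The sets $K$, $Z$ and $E_e$ are constants, so the instance is computable deterministically in polynomial time.

Suppose that each access node $i$ is given a set of slots $A_i\subseteq K$. We say that a sample *hits* if $e$ meets $A_{(u,z)}\times A_{(v,z')}$. For fixed $u,v,e$, the pairs $(z,z')$ with this property form a disjoint union of at most $4^{|K|}$ product sets. By Lemma 4.4(ii), we have the following fact.

$(\ast)$ *The probability of a hit changes by at most $\eta$ if $z,z'$ are instead drawn independently and uniformly from $Z$.*

**The YES case.** Take menus which guarantee payoff at least $1-\theta$. Shrinking a menu cannot hurt the designer, so we may assume that each has exactly $\beta|P|$ options. Open all ports as hubs. Link $(u,z)$ to the $r$ ports at $z$ whose options lie in the menu of $u$.

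Consider any scenario, and let $A_i$ be the set of $s$ slots which survive at $i$. Independently for each question $u$, choose a uniform $z$ and a uniform slot in $A_{(u,z)}$, and select its option. Every such selection has payoff at least $1-\theta$. Consequently, for a random test and independent uniform $z,z'$,

$$\mathbb E\big[n_R(A_{(u,z)},A_{(v,z')})\big]\ge(1-\theta)s^2.$$

Since $n_R\le s^2$, the probability that $n_R<s^2/2$ is at most $2\theta\le\eta$. By Lemma 4.3 and $(\ast)$, a sample fails to hit with probability at most $5\eta$.

A sample which hits has a surviving route of cost $\chi+\delta+\alpha\eta$. Every sample has one of cost at most $\chi+\delta+2\alpha$. The demands $W_{kk}$ cost nothing. Hence

$$\mathrm{OPT}\le\chi+\delta+11\alpha\eta.\tag{8}$$

**The NO case.** Consider any design. If some port $k$ is not a hub, the demand $W_{kk}$ alone costs at least $2(\chi+\delta)\ge\chi+\delta+2\alpha$. So assume that the hubs are the ports.

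An access node $i$ at site $z$ may be linked to ports at other sites. For each of its hubs $k$, choose a nearest port $\bar k$ at $z$, and call the slot of $\bar k$ the *image* of the link. Then $d_{ik}=1+d_{\bar kk}$. Since $\chi,\delta\ge\alpha$, any two links $(i,k)$ and $(j,l)$ of access nodes satisfy

$$C_{ijkl}=\chi+\delta+\chi d_{\bar kk}+\alpha d_{kl}+\delta d_{l\bar l}\ge\chi+\delta+\alpha d_{\bar k\bar l}.\tag{9}$$

Different links of a node may have the same image. Call the node *concentrated* if some $s$ of its links have at most $\eta^2s$ distinct images. At such a node, the adversary lets those $s$ links survive.

Suppose that $i$ is not concentrated. Its $\eta^2s$ most frequent images account for fewer than $s$ links, so every other image occurs fewer than $\eta^{-2}$ times. The number of distinct images therefore exceeds

$$\eta^2(r-s)\ge\eta^2r/2=2\theta\beta|K|.$$

Define the menu of $i$ to be the set of options which contain at least $s$ distinct images. The other options contain at most $s|P|=\theta\beta|K|$ images in total. An option contains at most $\ell$ images, so the menu has at least $\theta\beta|P|$ options.

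Give each concentrated node the menu $P$. We now have menus for $\mathcal G\times Z$, and Theorem 3.1 provides a selection with payoff at most $\theta$. At each node which is not concentrated, the adversary lets $s$ links survive whose images belong to the selected option. This completes the scenario.

Let $A_i$ be the set of images of the surviving links at $i$, so that $|A_i|\le s$. Take $z,z'$ independent and uniform. If either end of the sample is concentrated, then $n_R\le\eta^2s^2$, and Lemma 4.3 bounds the conditional probability of a hit by $\eta$. If neither end is concentrated, a hit requires the selected options to form a pair in $R$. By $(\ast)$, the actual probability of a hit is at most $\eta+\theta+\eta\le3\eta$.

When a sample does not hit, Lemma 4.5 and (9) show that all its surviving routes cost at least $\chi+\delta+2\alpha$. Every route between access nodes costs at least $\chi+\delta$. Hence

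$$\mathrm{OPT}\ge\chi+\delta+2\alpha-6\alpha\eta.\tag{10}$$

The ratio of (10) to (8) tends to $\rho$ as $\eta\to0$, so it exceeds $\rho-\varepsilon$ for a suitable $\eta$. Both bounds also hold when the ports are prescribed as hubs. □

Mixed integer linear programs can be solved in polynomial time with an NP oracle. So Theorem 4.2 applies to any method which solves polynomially many such programs, each of polynomial size, and does polynomial work between them. This includes Benders decomposition and scenario generation with polynomially many iterations, even when master problems and subproblems are solved exactly. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, none of them guarantees $\rho-\varepsilon$ for the parameters of the theorem.

### 4.4 A Fixed Number of Allocations

In Theorem 4.2, the number $r$ grows as $\varepsilon$ decreases. Unless the hierarchy collapses, this cannot be avoided.

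**Theorem 4.6.** *For every fixed $r$ there is $\rho_r<\rho$ such that a polynomial algorithm with an NP oracle approximates* SrApHMP *within $\rho_r$, for all $p$ and $f$.*

*Proof.* Put $\kappa=(1-1/\rho)/4$, $\vartheta=\kappa/(2\cdot4^r)$ and $\rho_r=(1-\vartheta\kappa)\rho\ge1$. It suffices to give a polynomially computable estimate $\hat Q(\mathcal D)$ with $Q\le\hat Q\le\rho_rQ$. The oracle can then be used to minimise the fixed costs plus $\hat Q$.

We use the notation of Theorem 4.1. Call $B_i$ *severe* if $\psi_i(B_i)\ge(1-\vartheta)\psi_i^*$. Let $\bar C$ be the expectation of $C(B)$ when each node independently receives a uniform severe set. It can be computed term by term, and $\bar C\le Q$.

If $\rho\bar C\ge(1+\vartheta)\Psi^*$, put $\hat Q=\Psi^*$. Then $Q\le\hat Q\le\rho Q/(1+\vartheta)\le\rho_rQ$.

Otherwise put $\hat Q=(1-\vartheta\kappa)\Psi^*$. By (6), $\hat Q\le\rho_rQ$, and it remains to prove $Q\le\hat Q$. In the random severe scenario, the expectation of $\rho C(B)-\Psi(B)$ is at most $2\vartheta\Psi^*$. By (5), this quantity is a sum of nonnegative terms, each depending on at most two surviving sets. Each possible value of those sets has probability at least $4^{-r}$. Hence every scenario $B'$ consisting of severe sets satisfies

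$$\rho C(B')\le\Psi(B')+2\cdot4^r\vartheta\Psi^*\le(1+\kappa)\Psi^*.\tag{11}$$

Let $B$ be any scenario, and let $X$ be the set of nodes at which it is not severe. If $\sum_{i\in X}\psi_i^*>\kappa\Psi^*$, then $C(B)\le\Psi(B)\le\hat Q$.

In the remaining case, obtain $B'$ by substituting severe sets at the nodes of $X$. Replacing the first hub $k'$ of a route by $k$ increases its cost by at most

$$\chi(d_{ik}-d_{ik'})+\alpha(d_{ik}+d_{ik'})\le2\chi d_{ik}\le2U^+_{ij}(k).$$

Similarly, replacing its second hub by $l$ adds at most $2U^-_{ij}(l)$. Modify the optimal routes for $B'$ at their ends in $X$, using the hubs of $B$ which minimise these bounds. By (11),

$$C(B)\le C(B')+2\sum_{i\in X}\psi_i(B_i)\le(1/\rho+3\kappa)\Psi^*=(1-\kappa)\Psi^*\le\hat Q.\qquad\square$$

## 5 Conclusions

We have shown that charging a hub network for its worst pattern of simultaneous access link failures raises its complexity from NP to $\Sigma_2^p$, already with two allocations and six hubs. The conjecture of Mokhtar et al. [18] is informal and concerns all robust models. Our results establish it for the model (1), and also quantify it. Over all constant choices of $p$, $r$ and $f$, the best guarantee is $1+2\alpha/(\chi+\delta)$ whether or not an exact solver is available, unless the polynomial hierarchy collapses.

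The tight instances use general metrics and very large constants, and most links of each node fail. We have not determined the best ratio for a particular small case such as $r=2$, $f=1$. With an NP oracle, Theorems 2.3 and 4.6 place that ratio strictly between 1 and $\rho$, again assuming no collapse. Planar distances and small values of $f/r$ also remain open. Since Theorem 3.1 involves only a choice of large subsets followed by an adversarial selection, it may be a useful starting point for tight bounds on other robust design problems.
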